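# A Short Proof of Efromovich's Lower Bound for Regression with Gaussian Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Efromovich (2023) proved that, when the predictor is observed with a normal error of variance $\sigma^2$, the minimax MISE over a Sobolev class $\mathcal S(\alpha,Q)$ is at least $Q[\sigma^2/\ln(n)]^{\alpha}(1+o_n(1))$, uniformly over $\sigma_0^2\le\sigma^2\le o_n(1)\ln(n)$. We give a short, self-contained proof. It covers every design density (tails bounded below by a power) and every response law (a two-component mixture) allowed in the original proof, and it gives a nonasymptotic remainder. The two hypotheses are built from the characteristic function of a gamma distribution, for which one exact identity replaces all the estimates of convolution tails.

**Keywords:** deconvolution, Hellinger affinity, measurement error, minimax lower bound, MISE

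## 1. INTRODUCTION

Let $X$ be a predictor and $Y$ a response. Suppose that $g(x):=\mathbb E\{Y|X=x\}$ is to be recovered on an interval $[a,b]$, $a<b$, from $n$ independent copies of $(Z,Y)$, where

$$Z=X+\sigma\eta, \tag{1}$$

$\sigma>0$, and $\eta$ is standard normal and independent of $(X,Y)$. Write $\|\cdot\|$ for the norm of $L_2[a,b]$. An estimator $\tilde g$ is judged by its mean integrated squared error (MISE) $\mathbb E\|\tilde g-g\|^2$. For a positive integer $\alpha$ and positive constants $Q_0,Q$, the design density $f$ of $X$ is taken from the class of probability densities

$$\mathcal F(\alpha,Q_0):=\{f:\ |f^{(\alpha)}(x)|<Q_0,\ f(x)>Q_0^{-1},\ x\in[a,b]\}, \tag{2}$$

which is assumed to be nonempty, and the regression function is taken from

$$\mathcal S(\alpha,Q):=\{g:\ \|g^{(\alpha)}\|^2\le Q\}. \tag{3}$$

The logarithmic rate $[\ln(n)]^{-\alpha}$ for this problem is due to Fan and Truong [5]. Efromovich [3, Theorem 1] supplied the lower bound with a constant. Fix $\sigma_0>0$ and a positive sequence $\gamma_n\to0$, and put $\mathcal T_n:=\{\sigma:\sigma_0\le\sigma\le[\gamma_n\ln(n)]^{1/2}\}$. His theorem states that

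$$\inf_{\sigma\in\mathcal T_n}\ \inf_{\tilde g}\ \sup_{f\in\mathcal F(\alpha,Q_0),\,g\in\mathcal S(\alpha,Q)}\sigma^{-2\alpha}\,\mathbb E\|\tilde g-g\|^2\ \ge\ Q[\ln(n)]^{-\alpha}(1+o_n(1)). \tag{4}$$

Here $o_n(1)\to0$ as $n\to\infty$, and $\tilde g$ ranges over oracle-estimators, which may use $\sigma$, $f$ and the two classes as well as the data. The law of $Y$ given $X$ is prescribed only through its mean $g$, so it may be chosen in the proof.

The proof in [3] compares two regressions that differ by a rapidly oscillating function built from a mollifier. Much of the work goes into showing that the data cannot tell them apart. The tails of the perturbation and of its convolution with the normal density are estimated by repeated integration by parts, the density of the observations is bounded from below separately, and the results are combined in a $\chi^2$ distance. This leaves powers of $\sigma$ and of the frequency, which must then be absorbed by a correction to the frequency.

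Our purpose is to prove (4) without these steps. We perturb the regression by a multiple of

$$w(x)=\operatorname{Re}\frac{c\,e^{iJx}}{(1-ix)^k f(x)},$$

with $c$ and $k$ chosen so that the fraction has modulus at most one. A two-line calculation gives $|\mathbb E\{w(X)|Z=z\}|\le e^{-\sigma^2J^2/2}$ for all $z$ and all positive $\sigma$ and $J$, with no extra factor. The rest of the proof consists of the Leibniz rule and the Cauchy–Schwarz inequality.

Several ingredients come from earlier work. Hiding a high-frequency perturbation under a heavy-tailed density goes back to Fan [4] and Fan and Truong [5]. For density deconvolution with supersmooth errors, exact constants were found by Efromovich [2] and by Butucea and Tsybakov [1], and the latter paper already obtains an exact $L_2$ constant from two hypotheses. From [3] we keep the mixture model for the response and the plan of using two regressions of the form "constant $\pm$ oscillation divided by $f$". Risk bounds in terms of the Hellinger affinity are classical, see [6, 7]. Dividing the real or imaginary part of an analytic function by a density that dominates it is a familiar way to construct distributions with equal moments, see [8, 9]. What we add is the gamma perturbation in this problem, together with the pointwise bound on its conditional mean.

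Section 2 states the lower bound, and Section 3 records a consequence for functional regression. Section 4 contains the proofs, which use no result from the cited papers. Section 5 concludes.

## 2. LOWER BOUND

We prove the bound for a fixed, known design and a fixed, known response model. This is more than (4) requires. Let the design density satisfy, for some $c>0$ and $\alpha_0>1/2$,

$$f(x)\ge c(1+x^2)^{-\alpha_0},\qquad x\in(-\infty,\infty). \tag{5}$$

Let $p_0$ and $p_1$ be probability densities, with respect to a $\sigma$-finite measure on the real line, with means $0$ and $1$. For a regression function with values in $[0,1]$, let

$$f^{Y|X}(y|x)=[1-g(x)]\,p_0(y)+g(x)\,p_1(y). \tag{6}$$

Examples are a binary response and a mixture of two normal laws.

**Theorem 1.** *Let $f\in\mathcal F(\alpha,Q_0)$ satisfy (5), and let the observations follow (1) and (6). There is a finite constant $C$, depending only on $a,b,\alpha,Q$ and $f$, such that for all $n\ge2$ and all $\sigma>0$*

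$$\inf_{\tilde g}\ \sup_{g\in\mathcal S(\alpha,Q),\ 0\le g\le1}\mathbb E\|\tilde g-g\|^2\ \ge\ Q\Big[\frac{\sigma^2}{\ln(n)}\Big]^{\alpha}\Big(1-\frac{C\sigma}{[\ln(n)]^{1/2}}\Big). \tag{7}$$

*The infimum is over all oracle-estimators that know the data, $\sigma$, $f$, $p_0$, $p_1$ and the function classes.*

**Corollary 1** (Theorem 1 of [3]). *If $\mathcal F(\alpha,Q_0)$ is nonempty, then (4) holds, and its $o_n(1)$ may be taken equal to $-C\gamma_n^{1/2}$ with $C$ depending only on $a,b,\alpha,Q,Q_0$.*

Assumptions (5) and (6) are conditions (17) and (19) of [3], so Theorem 1 covers every design and response model used there. The integrability condition (18) of [3] on $(p_0,p_1)$ and the restriction $\sigma\ge\sigma_0$ are not needed.

In [3] the bound (4) is called sharp because of a separate upper bound, stated for a uniform design and a periodic regression. The present paper concerns only the lower bound.

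## 3. APPLICATION TO NONPARAMETRIC FUNCTIONAL REGRESSION

In [3, Section 3], a functional predictor of smoothness $\beta$ is observed in Brownian noise of level $\nu>0$ and reduced to its rescaled Fourier coefficients. This leads to the additive model

$$Z_j=X_j+\nu j^{\beta}\eta_j,\quad j=1,\dots,p,\qquad \mathbb E\{Y|X_1,\dots,X_p\}=\sum_{j=1}^p g_j(X_j), \tag{8}$$

where the $\eta_j$ are independent standard normal variables, independent of $(X_1,\dots,X_p,Y)$. The error variance grows with $j$. Since $C$ in (7) does not depend on $\sigma$, a single inequality covers all components.

**Corollary 2.** *In model (8), let $X_1,\dots,X_p$ be independent with a common density $f$ as in Theorem 1, and let the response follow (6) with the additive regression as the weight. Fix $j\le p$ and suppose that all components other than $g_j$ are known to be zero. Then, for samples of size $n\ge2$ from $(Z_1,\dots,Z_p,Y)$ and with $C$ from Theorem 1,*

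$$\inf_{\tilde g_j}\ \sup_{g_j\in\mathcal S(\alpha,Q),\ 0\le g_j\le1}\mathbb E\|\tilde g_j-g_j\|^2\ \ge\ Q\frac{(\nu j^\beta)^{2\alpha}}{[\ln(n)]^{\alpha}}\Big(1-\frac{C\nu j^\beta}{[\ln(n)]^{1/2}}\Big). \tag{9}$$

For independent coefficients, this recovers the lower bound in Theorem 3 of [3], including the factor $j^{2\alpha\beta}$ identified there as a curse of dimensionality. The last factor in (9) tends to one uniformly over the indices with $(\nu j^\beta)^2\le\gamma_n\ln(n)$.

## 4. PROOFS

**Proof of Theorem 1.** Fix an integer $k\ge2\alpha_0$, so that $c|1-ix|^{-k}\le f(x)$ for all real $x$ by (5). Put

$$J:=\frac{[\ln(n)]^{1/2}}{\sigma},\qquad u(x):=\frac{c}{(1-ix)^kf(x)},\qquad w(x):=\operatorname{Re}\{e^{iJx}u(x)\}.$$

Then $|w|\le|u|\le1$ on the real line. The two hypotheses are

$$g_\pm:=\tfrac12\pm Aw,\qquad A:=Q^{1/2}/\|w^{(\alpha)}\|.$$

The right side of (7) is $QJ^{-2\alpha}(1-C/J)$, which is negative for $J<C$. It therefore suffices to treat large $J$. The threshold for $J$ and the constants in $O(\cdot)$ below depend only on $a,b,\alpha,Q$ and $f$.

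*(i) The hypotheses are admissible and well separated.* The function $u$ does not depend on $J$ and does not vanish. By (2), its derivatives up to order $\alpha$ are bounded on $[a,b]$. The Leibniz rule gives

$$J^{-\alpha}w^{(\alpha)}(x)=\operatorname{Re}\{e^{iJx}i^\alpha u(x)\}+O(1/J)$$

uniformly on $[a,b]$. For $v=u$ and for $v=i^\alpha u$, one integration by parts gives

$$\int_a^b[\operatorname{Re}\{e^{iJx}v(x)\}]^2dx=\tfrac12\|u\|^2+\tfrac12\operatorname{Re}\int_a^be^{2iJx}v^2(x)\,dx=\tfrac12\|u\|^2+O(1/J).$$

Thus both $\|w\|^2$ and $J^{-2\alpha}\|w^{(\alpha)}\|^2$ equal $\frac12\|u\|^2+O(1/J)$, and

$$A=O(J^{-\alpha}),\qquad A^2\|w\|^2=QJ^{-2\alpha}(1+O(1/J)). \tag{10}$$

For large $J$ we have $A\le1/2$, hence $0\le g_\pm\le1$. The choice of $A$ gives $\|g_\pm^{(\alpha)}\|^2=Q$.

*(ii) The measurement error hides the perturbation.* Fix a real $z$ and put $V:=z+\sigma\eta$. By the symmetry of $\eta$, the density of $Z$ is $f^Z(z)=\mathbb Ef(V)$, and

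$$m(z):=\mathbb E\{w(X)|Z=z\}=\frac{\mathbb E\{f(V)w(V)\}}{\mathbb Ef(V)}=\frac{c\operatorname{Re}\mathbb E\{e^{iJV}(1-iV)^{-k}\}}{\mathbb Ef(V)}.$$

The characteristic function $\psi(t)=e^{itz-\sigma^2t^2/2}$ of $V$ satisfies $\psi(J+t)=\psi(J)\psi(t)e^{-\sigma^2Jt}$. Let $T$ be independent of $V$ and distributed as a sum of $k$ independent standard exponential variables, so that $\mathbb Ee^{-sT}=(1+s)^{-k}$ whenever $\operatorname{Re}s\ge0$. All integrands below are bounded by one, and Fubini's theorem yields

$$\begin{aligned}\mathbb E\{e^{iJV}(1-iV)^{-k}\}&=\mathbb Ee^{i(J+T)V}=\mathbb E\psi(J+T)=\psi(J)\,\mathbb E\{\psi(T)e^{-\sigma^2JT}\}\\ &=\psi(J)\,\mathbb Ee^{-(\sigma^2J-iV)T}=\psi(J)\,\mathbb E\{(1+\sigma^2J-iV)^{-k}\}.\end{aligned} \tag{11}$$

Since $c|1+\sigma^2J-iV|^{-k}\le c|1-iV|^{-k}\le f(V)$, we obtain for every $z$

$$|m(z)|\le|\psi(J)|=e^{-\sigma^2J^2/2}=n^{-1/2}. \tag{12}$$

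*(iii) No estimator is close to both hypotheses.* Put $\bar p:=(p_0+p_1)/2$. By (1) and (6), the density of $(Z,Y)$ under $g_\pm$ is

$$q_\pm(z,y)=f^Z(z)\big[\bar p(y)\pm A\,m(z)\,(p_1(y)-p_0(y))\big].$$

From (12) and $|p_1-p_0|\le2\bar p$ we get $q_+q_-\ge(1-4A^2/n)(f^Z\bar p)^2$, and $f^Z\bar p$ is a probability density. Let $L_\pm$ be the product densities of the whole sample. Their affinity satisfies

$$\rho:=\int\sqrt{L_+L_-}=\Big(\int\sqrt{q_+q_-}\Big)^n\ge(1-4A^2/n)^{n/2}\ge(1-4A^2)^{1/2}, \tag{13}$$

where the last step is Bernoulli's inequality.

Let $\tilde g$ be any oracle-estimator, with risks $R_\pm:=\int\|\tilde g-g_\pm\|^2L_\pm$. The triangle inequality gives $2A\|w\|\le\|\tilde g-g_+\|+\|\tilde g-g_-\|$. Multiply by $\sqrt{L_+L_-}$, integrate, and apply the Cauchy–Schwarz inequality to each term. The result is $2A\|w\|\rho\le R_+^{1/2}+R_-^{1/2}$. By (13) and (10),

$$\max(R_+,R_-)\ge A^2\|w\|^2(1-4A^2)\ge QJ^{-2\alpha}(1-C/J).$$

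This is (7). ∎

**Proof of Corollary 1.** Since $\mathcal F(\alpha,Q_0)$ contains a density, $(b-a)/Q_0<1$. Choose $d>1/Q_0$ and an open interval $I\supset[a,b]$ of length less than $1/d$. Let $f=d$ on $I$, and outside $I$ let $f$ be the positive multiple of $(1+x^2)^{-1}$ that makes the total mass one. Then $f\in\mathcal F(\alpha,Q_0)$, and (5) holds with $\alpha_0=1$. Apply Theorem 1 with this $f$ and any pair $(p_0,p_1)$, divide by $\sigma^{2\alpha}$, and note that $\sigma/[\ln(n)]^{1/2}\le\gamma_n^{1/2}$ on $\mathcal T_n$. ∎

**Proof of Corollary 2.** The pair $(Z_j,Y)$ follows (1) and (6) with $\sigma=\nu j^\beta$ and $g=g_j$. The remaining $Z_l$ are jointly independent of this pair, and their law does not involve $g_j$. Including them multiplies $q_+$ and $q_-$ by the same probability density, which leaves $\rho$ unchanged. The proof of Theorem 1 therefore applies as it stands. ∎

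## 5. CONCLUSIONS

The proof shows where the constant in (4) comes from. A normal measurement error damps an oscillation of frequency $J$ by the factor $e^{-\sigma^2J^2/2}$, which reaches the sampling level $n^{-1/2}$ at $J=[\ln(n)]^{1/2}/\sigma$. At that frequency the Sobolev class admits an oscillation whose squared norm is asymptotically $QJ^{-2\alpha}=Q[\sigma^2/\ln(n)]^\alpha$.

The technical difficulty is to fit the oscillation under the design density without weakening the damping. For designs satisfying (5), the gamma characteristic function does this at no cost. It adds only positive frequencies to $J$, and by (11) the effect of the error on it is an average together with a shift of its pole away from the real line. This gives (12), and with it a lower bound that holds for every $n\ge2$ and every $\sigma>0$.
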